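# Multitask Learning with Task Relationships Learned from Logarithmically Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-regularized multitask learning requires a Laplacian that describes how the tasks of $K$ agents are related. When it is unknown, it can be estimated from non-cooperative stochastic gradient iterates. The existing guarantee for an unknown topology needs the number of features $M$ to be much larger than $K$, and it deteriorates on weakly connected graphs. In this work, we replace both limitations by a dependence on the *tree degree* $t$, the largest expected degree of a node in a random spanning tree of the task graph. For every connected graph, a polynomial-time estimator recovers all entries of the Laplacian with normalized squared error of order $t\log(KM)/M$, plus a stepsize term. Nothing is assumed about sparsity, conditioning, or the smallest edge weight. The resulting spectral-norm bounds allow exponentially more agents than features. For large networks, we prove that the entrywise rate is minimax optimal, and that on graphs of bounded degeneracy order $t\log K$ features are necessary and sufficient for small spectral error.

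**Keywords:** Multitask learning, graph Laplacian estimation, Gaussian Markov Random Field, effective resistance.

## 1. Introduction

Agents with different data distributions are poorly served by a single shared model. Multitask learning gives each agent its own model and couples the models of related agents [3]. Its benefit depends on knowing which agents are related, and this knowledge is hardest to obtain in large networks.

We consider $K\ge2$ agents with costs $J_k$ on $\mathbb R^M$ and tasks

$$w_k^o=\arg\min_{w}J_k(w).$$

The tasks follow a Gaussian Markov Random Field (GMRF) whose precision matrix is an unknown graph Laplacian $L$. The goal is to estimate $L$ from the iterates of stochastic gradient descent, run separately at each agent with stepsize $\mu$.

This problem was posed by Wan and Vlaski [1], who take the pseudo-inverse of a projected sample covariance. Their main result (Theorem 2 in [1]) is that $\mathbb E\|\widehat L-L\|^2=O(\mu)$ for small $\mu$ and sufficiently large $M\gg K$. It uses a Gaussian approximation of the iterates, and its constant grows with $\operatorname{tr}(L^\dagger)$. Their later work [2] gives a decentralized estimator, again with an $O(\mu)$ term, but assumes that the edge set is known.

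A separate literature studies exact samples. For Laplacians, Rabbat [4] gives entrywise bounds and Ying et al. [5] give minimax Frobenius rates, both under sparsity. Pavez [6] removes sparsity for the symmetrized Stein loss, which averages over the spectrum. Entrywise bounds for general precision matrices [7, 8] assume bounded variances or eigenvalues, which excludes long paths and planar grids. Closest to our analysis is the work of Kelner et al. [9], who learn attractive and walk-summable models of maximum degree $\Delta$ with no condition number bound. They use electrical arguments to control the $\ell_1$-norm of a regression vector, and obtain prediction error of order $\sqrt{\Delta\log K/M}$.

We build on that idea, replacing the degree by the tree degree $t$, which is never larger and can be bounded on dense, weakly connected graphs. Theorem 1 bounds the entrywise and spectral errors for every connected graph and all $K$ and $M$, using the actual iterates. It recovers the $O(\mu)$ term of [1], and gives $O(\mu^2)$ for quadratic costs. Theorem 2 shows that the dependence on $t$ is inherent to the problem.

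Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|x\|_{L^p}=(\mathbb E\|x\|^p)^{1/p}$. The vectors $e_k$ form the standard basis of $\mathbb R^K$, and $Q=I-\mathbf 1\mathbf 1^\top/K$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Gaussian Markov Random Field

The task graph is connected and undirected, with weights $a_{k\ell}\ge0$ and $a_{kk}=0$. Its weighted degrees are $d_k=\sum_\ell a_{k\ell}$, and its Laplacian is $L=\operatorname{diag}(d_k)-[a_{k\ell}]$. We write $d=\max_kd_k$, so that $d\le\|L\|\le2d$.

**Assumption 1 (GMRF model).** $\operatorname{col}\{w_1^o,\dots,w_K^o\}\sim\mathcal N(0,L^\dagger\otimes I_M)$.

For $x\perp\mathbf 1$, let $|x|^2=x^\top L^\dagger x$. The effective resistance between $k$ and $\ell$ is $R_{k\ell}=|e_k-e_\ell|^2$. Since $L^\dagger L=Q$,

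$$x^\top L^\dagger(Le_k)=x_k,\qquad |Le_k|^2=d_k,\qquad d_kR_{k\ell}\ge1\quad(\ell\ne k).\tag{1}$$

The last relation follows from the first two by Cauchy–Schwarz. We define the *tree degrees*

$$t_k=\sum_\ell a_{k\ell}R_{k\ell},\qquad t=\max_kt_k.$$

Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's formula [10, Ch. 4], it contains the edge $(k,\ell)$ with probability $a_{k\ell}R_{k\ell}$. Hence $t_k$ is the expected degree of $k$ in this tree, and

$$t_k\ge1,\qquad\sum_kt_k=2(K-1),\qquad t\le\min\{\Delta,\,2d/\lambda_2(L)\},\tag{2}$$

where $\Delta$ is the largest number of neighbors of a node.

The spectral error also depends on the mass carried by weak edges. A graph is *$\alpha$-degenerate* if each of its subgraphs has a node with at most $\alpha$ neighbors. Removing such nodes in turn orients the edges with out-degrees at most $\alpha$. Hubs of any size are allowed: planar graphs, for example, are 5-degenerate. Fix any valid $\alpha$, noting that $\alpha=K$ is always valid, and set

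$$\Psi(x)=x+\max_k\sum_\ell\min\{a_{k\ell},x\},\qquad\mathcal E(x)=\Psi(x)\min\{\Psi(x),\alpha x\}.$$

The function $\Psi$ is a capped $\ell_1$ measure, as in [8]. The function $\mathcal E$ is increasing and satisfies

$$\mathcal E(x)\ge x^2,\qquad\mathcal E(\lambda x)\le\lambda^2\mathcal E(x)\quad(\lambda\ge1).\tag{3}$$

## 3. Multitask Learning Algorithm

Let $\mathcal W=\operatorname{col}\{w_1,\dots,w_K\}$. The GMRF prior leads to the regularized problem [1, 3]

$$\mathcal W^*=\arg\min_{\mathcal W}\ \sum_kJ_k(w_k)+\tfrac12\mathcal W^\top(L\otimes I_M)\mathcal W,$$

which the agents solve by stochastic gradient steps, communicating along the edges of the graph.

Suppose the costs are $\nu$-strongly convex and $L$ is replaced by an estimate $\widehat L\succeq0$. The new objective has gradient $((\widehat L-L)\otimes I_M)\mathcal W^*$ at $\mathcal W^*$, so its minimizer satisfies

$$\|\widehat{\mathcal W}^*-\mathcal W^*\|\le\nu^{-1}\|\widehat L-L\|\,\|\mathcal W^*\|.$$

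The spectral error therefore controls the price of not knowing the graph.

## 4. Laplacian Estimation

Each agent runs the non-cooperative recursion

$$w_{k,i}=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\tag{4}$$

where $s_{k,i}$ is the gradient noise. The estimator uses one snapshot of the iterates and one fixed penalty level:

$$Y=\frac{[w_{1,i},\dots,w_{K,i}]}{\sqrt M}\in\mathbb R^{M\times K},\qquad\epsilon=10\sqrt{\frac{\log(KM)}M}.$$

It also takes as inputs $\alpha$ and a bound $\bar d\ge d$.

**Step 1.** Each model is approximated by a convex combination of nearby models:

$$\widehat b_k\in\arg\min_{b\ge0,\ \mathbf 1^\top b=1,\ b_k=0}\ \|Y(e_k-b)\|+3\epsilon\sum_jb_j\|Y(e_k-e_j)\|.\tag{5}$$

This is a square-root lasso [11] with distance weights, in the spirit of local coordinate coding [12].

**Step 2.** Let $\Theta$ have columns $\theta_k=(e_k-\widehat b_k)/\|Y(e_k-\widehat b_k)\|^2$, with $\theta_k=0$ if the denominator vanishes. We apply the bias correction of [13]:

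$$T=\Theta+\Theta^\top-\Theta^\top Y^\top Y\Theta.$$

**Step 3.** Let $\widetilde L$ minimize $\|\widetilde L-T\|_{\max}$ over all Laplacians, connected or not, with weighted degrees at most $\bar d$.

**Step 4.** Find the smallest $x_0\ge0$ for which the edges of $\widetilde L$ heavier than $x_0$ form an $\alpha$-degenerate graph. The estimate $\widehat L$ keeps these entries and the diagonal of $\widetilde L$, and is zero elsewhere.

The procedure consists of $K$ second-order cone programs, one linear program, and a thresholding. The output is a Laplacian plus a nonnegative diagonal, the form used in [2]. It has at most $\alpha K$ edges and satisfies $0\preceq\widehat L\preceq2\bar dI$. For $\alpha=K$, the last step changes nothing.

## 5. Estimation quality analysis

Let $\widetilde w_{k,i}=w_{k,i}-w_k^o$ and $\eta_i^2=\max_k\|\widetilde w_{k,i}\|^2/M$. Let $\mathcal F_i$ be generated by the tasks, the costs, and the iterates up to time $i$.

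**Assumption 2 (Cost functions).** Each $J_k$ is twice differentiable with $\nu I\preceq\nabla^2J_k\preceq\delta I$, where $\nu>0$. Its Hessian is $k_H$-Lipschitz.

**Assumption 3 (Gradient noise).** For some $p\ge4$, we have $\mathbb E\eta_0^p<\infty$, and for every $\mathcal F_{i-1}$-measurable unit vector $u$,

$$\mathbb E[s_{k,i}\mid\mathcal F_{i-1}]=0,\qquad\mathbb E\big[|u^\top s_{k,i}|^p\mid\mathcal F_{i-1}\big]^{2/p}\le\beta^2\eta_{i-1}^2+\sigma^2.$$

Assumptions 1 and 2 are those of [1]. The fourth-moment noise condition of [1] implies the condition above with $p=4$ and suitable $\beta,\sigma$. The noise may be dependent across agents and features.

Put $\gamma=K^{2/p}$. We assume throughout that $\mu\le\nu/(\delta^2+p\gamma\beta^2)$, and define

$$v=\frac{p\gamma\sigma^2\mu}{\nu},\qquad\bar\omega=dv+\sqrt d\,\min\Big\{\sqrt v,\ \sqrt{\frac{\gamma v}M}+\frac{k_H\sqrt M\,v}\nu\Big\}.\tag{6}$$

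If the noise has all moments, the choice $p=4+\log K$ gives $\gamma\le e^2$.

We use three published facts.

- **(F1)** [14, Lemma 1] For $0<z\le M$, $\ \mathbb P\big(|\chi^2_M/M-1|>4\sqrt{z/M}\big)\le2e^{-z}$.
- **(F2)** [15, Prop. 4.3] If $p\ge2$ and the random vectors $x,y$ satisfy $\mathbb E[y\mid x]=0$, then $\|x+y\|_{L^p}^2\le\|x\|_{L^p}^2+(p-1)\|y\|_{L^p}^2$.
- **(F3)** [16, Thm. II.13] For $n\le M$, all singular values of an $M\times n$ standard Gaussian matrix lie within $\sqrt n+z$ of $\sqrt M$ with probability at least $1-2e^{-z^2/2}$.

Write $Y=X+N$, where $X=[w_1^o,\dots,w_K^o]/\sqrt M$. Set $G_k=XLe_k$ and $g_k=G_k/\sqrt{d_k}$. Let $\Omega$ be the event that

$$|x^\top(X^\top X-L^\dagger)y|\le\epsilon|x||y|\quad\text{for all }x,y\in\{e_k-e_j:k\ne j\}\cup\{Le_1,\dots,Le_K\}.\tag{7}$$

The learning errors enter the analysis only through

$$\omega=d\max_j\|Ne_j\|^2+\sqrt d\,\max_{k,j}|g_k^\top Ne_j|.\tag{8}$$

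**Lemma 1 (Sampling and learning errors).** *Under Assumptions 1–3, if $\epsilon\le1$, then*

$$\mathbb P(\Omega^c)\le(KM)^{-2},\qquad\limsup_{i\to\infty}\mathbb E[\omega^21_\Omega]\le C\bar\omega^2.$$

**Proof.** There are at most $K^4$ pairs in (7). Normalize a pair so that $|x|=|y|=1$, and apply (F1) with $z=6\log(KM)$ to $\|X(x\pm y)\|^2$. By polarization, the left side of (7) is then at most $\epsilon(|x+y|^2+|x-y|^2)/4=\epsilon$. The total failure probability is at most $4K^4(KM)^{-6}\le(KM)^{-2}$.

Next let $\rho_i=\max_k\|\widetilde w_{k,i}\|_{L^p}^2/M$. Bounding a maximum of $p$-th powers by their sum gives $\|\eta_i\|_{L^p}^2\le\gamma\rho_i$. Minkowski's inequality over the coordinates gives $\|s_{k,i}\|_{L^p}^2\le M(\beta^2\gamma\rho_{i-1}+\sigma^2)$. An exact gradient step contracts the error by the factor $1-\mu\nu$. By (F2) and the stepsize condition,

$$\rho_i\le\big[(1-\mu\nu)^2+p\gamma\beta^2\mu^2\big]\rho_{i-1}+p\mu^2\sigma^2\le(1-\mu\nu)\rho_{i-1}+p\mu^2\sigma^2.$$

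Thus $\limsup_i\|\eta_i\|_{L^p}^2\le v$. Since $p\ge4$, the first term of (8) has limiting $L^2$-norm at most $dv$.

For the second term, replace $g_k$ by $g_k1_\Omega$. This vector is $\mathcal F_0$-measurable and has squared norm at most 2. Cauchy–Schwarz gives $|g_k^\top Ne_j|\le\sqrt2\,\eta_i$, which yields the first entry of the minimum in (6).

For the other entry, let $B_j=I-\mu\nabla^2J_j(w_j^o)$, so that $\|B_j\|\le1-\mu\nu$. Unrolling (4) gives

$$\widetilde w_{j,i}=B_j^i\widetilde w_{j,0}-\mu\sum_{n=1}^iB_j^{i-n}s_{j,n}-\mu\sum_{n=1}^iB_j^{i-n}f_{j,n},$$

where the Taylor remainders satisfy $\|f_{j,n}\|\le k_HM\eta_{n-1}^2/2$. Multiply by $g_k^\top/\sqrt M$ and consider the three terms.

The first term vanishes as $i\to\infty$. The second is a sum of martingale differences. By (F2) and $\beta^2v\le\sigma^2$, its squared $L^p$-norm has limit superior at most $4p\mu\sigma^2/(\nu M)$. Taking the maximum over the $K^2$ pairs $(k,j)$ multiplies this by at most $\gamma^2$, giving $4\gamma v/M$.

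For all pairs at once, the third term is at most $\mu k_H\sqrt M\sum_n(1-\mu\nu)^{i-n}\eta_{n-1}^2$ in absolute value. Its limiting $L^2$-norm is at most $k_H\sqrt Mv/\nu$. ∎

The next lemma is deterministic, so the learning errors may depend on the tasks in any way.

**Lemma 2 (Entrywise estimation error).** *Let $\tau_k=\epsilon\sqrt{t_k}+\omega$. On $\Omega$, for all $k,\ell$ with $\tau_k,\tau_\ell\le1/40$,*

$$|T_{k\ell}-L_{k\ell}|\le110\sqrt{d_kd_\ell}\,(\tau_k+\tau_\ell).$$

**Proof.** Fix $k$. For $b$ feasible in (5), put

$$r(b)=\sqrt{d_k}\,Y(e_k-b),\qquad\Lambda(b)=\sum_jb_j\|r(e_j)\|.$$

Then $\widehat b_k$ minimizes $\|r(b)\|+3\epsilon\Lambda(b)$. By (7) and (8), $\|r(e_j)\|$ differs from $\sqrt{d_kR_{kj}}$ by at most $\epsilon\sqrt{d_kR_{kj}}+2\sqrt\omega$. Since $d_kR_{kj}\ge1$ for $j\neq k$,

$$\tfrac12\sqrt{d_kR_{kj}}\le\|r(e_j)\|\le2\sqrt{d_kR_{kj}}.\tag{9}$$

By (1), (7) and (8), for every $\ell$,

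$$|G_\ell^\top Y(e_k-e_j)-e_\ell^\top(e_k-e_j)|\le\epsilon\sqrt{d_\ell R_{kj}}+2\omega\sqrt{d_\ell/d}.$$

Averaging over $j$ with weights $b_j$ and using (9), we get

$$|G_\ell^\top Y(e_k-b)-e_\ell^\top(e_k-b)|\le2\sqrt{d_\ell/d_k}\,\big(\epsilon\Lambda(b)+\omega\big).\tag{10}$$

We compare $\widehat b_k$ with the feasible vector $\pi$ given by $\pi_j=a_{kj}/d_k$. Since $Le_k=d_k(e_k-\pi)$, we have $r(\pi)=g_k+\sqrt{d_k}N(e_k-\pi)$. Hence $\|r(\pi)\|^2\le1+\epsilon+8\omega$. By (9) and Jensen's inequality,

$$\Lambda(\pi)\le2\Big(\sum_j\pi_jd_kR_{kj}\Big)^{1/2}=2\sqrt{t_k}.$$

Write $\widehat r=r(\widehat b_k)$ and $\widehat\Lambda=\Lambda(\widehat b_k)$. Optimality and $t_k\ge1$ give

$$\|\widehat r\|+3\epsilon\widehat\Lambda\le1+\epsilon+4\omega+6\epsilon\sqrt{t_k}\le1+7\tau_k.\tag{11}$$

On the other hand, (10) with $\ell=k$ gives $g_k^\top\widehat r\ge1-2\epsilon\widehat\Lambda-2\omega$. As $\|g_k\|^2\le1+\epsilon$, it follows that $\|\widehat r\|\ge1-2\epsilon\widehat\Lambda-2\tau_k$. Combining these bounds with (11),

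$$\epsilon\widehat\Lambda\le9\tau_k,\qquad g_k^\top\widehat r\ge1-20\tau_k,\qquad\tfrac12\le\|\widehat r\|\le1+7\tau_k.$$

Now $\theta_k=d_k(e_k-\widehat b_k)/\|\widehat r\|^2$, so

$$\frac{\|Y\theta_k-G_k\|^2}{d_k}=\|g_k\|^2-\frac{2g_k^\top\widehat r-1}{\|\widehat r\|^2}\le1+\tau_k-\frac{1-40\tau_k}{(1+7\tau_k)^2}\le55\tau_k.\tag{12}$$

Multiplying (10) at $b=\widehat b_k$ by $d_k/\|\widehat r\|^2\le4d_k$ gives

$$|G_\ell^\top Y\theta_k-\Theta_{\ell k}|\le80\sqrt{d_kd_\ell}\,\tau_k.\tag{13}$$

The same bounds hold with $k$ and $\ell$ exchanged. Finally, expanding the last product below shows that

$$\begin{aligned}T_{k\ell}-L_{k\ell}={}&(\Theta_{\ell k}-G_\ell^\top Y\theta_k)+(\Theta_{k\ell}-G_k^\top Y\theta_\ell)+(G_k^\top G_\ell-L_{k\ell})\\&-(Y\theta_k-G_k)^\top(Y\theta_\ell-G_\ell).\end{aligned}$$

By (13), (7) and (12), its absolute value is at most $\sqrt{d_kd_\ell}\,[80(\tau_k+\tau_\ell)+\epsilon+55\sqrt{\tau_k\tau_\ell}]$. ∎

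Lemma 2 involves the tree degrees of the two endpoints only. By (2), on any graph all but a fraction $f$ of the agents have $t_k\le2/f$. For small $\omega$, logarithmically many features therefore always suffice for the entries between most agents.

**Theorem 1 (Laplacian estimation error).** *Suppose Assumptions 1–3 hold, and let*

$$\tau=10\sqrt{\frac{t\log(KM)}M}+\bar\omega.$$

*For every connected graph and all $K\ge2$ and $M\ge1$,*

$$\limsup_{i\to\infty}\mathbb E\|\widehat L-L\|_{\max}^2\le C\bar d^{\,2}\tau^2,\qquad\limsup_{i\to\infty}\mathbb E\|\widehat L-L\|^2\le C\,\mathcal E(\bar d\tau).\tag{14}$$

*In particular,*

$$\limsup_{i\to\infty}\mathbb E\|\widehat L-L\|^2\le C\alpha\bar d^{\,2}\Big(\sqrt{\frac{t\log(KM)}M}+\bar\omega\Big).\tag{15}$$

*Moreover, at any iteration and even with $\bar d=\infty$, on the event $\Omega'=\Omega\cap\{\epsilon\sqrt t+\omega\le1/40\}$,*

$$\|\widehat L-L\|_{\max}\le2x,\qquad\|\widehat L-L\|^2\le81\,\mathcal E(x),\qquad x=440\,d\,(\epsilon\sqrt t+\omega).\tag{16}$$

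**Proof.** We first prove (16). On $\Omega'$, Lemma 2 gives $\|T-L\|_{\max}\le x/2$. Since $L$ is feasible in Step 3, $\|\widetilde L-L\|_{\max}\le x$. Every edge of $\widetilde L$ heavier than $x$ is therefore a true edge. Hence $x_0\le x$ and $\|\widehat L-L\|_{\max}\le2x$.

We pass to row sums as in [7]. The weights $\widetilde a_{k\ell}$ of $\widetilde L$ are nonnegative, so

$$\sum_\ell|\widetilde a_{k\ell}-a_{k\ell}|=\widetilde L_{kk}-L_{kk}+2\sum_\ell(a_{k\ell}-\widetilde a_{k\ell})_+\le x+2\sum_\ell\min\{a_{k\ell},x\}.$$

Thus the absolute row sums of $\widetilde L-L$ are at most $2\Psi(x)$. An edge removed in Step 4 has $a_{k\ell}\le2x$, so its error is at most $2\min\{a_{k\ell},x\}$. The absolute row sums of the symmetric matrix $\widehat L-L$ are then at most $4\Psi(x)$, and so is its spectral norm.

A second bound comes from the orientation argument of [17]. The off-diagonal part of $\widehat L-L$ is supported on the union of two $\alpha$-degenerate graphs. It therefore equals $H+H^\top$, where $H$ contains each edge once and has at most $2\alpha$ nonzero entries per row. The absolute row sums of $H$ are at most $4\alpha x$, and its absolute column sums are at most $4\Psi(x)$. Hence $\|H\|^2\le16\alpha x\Psi(x)$ and

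$$\|\widehat L-L\|\le x+8\sqrt{\alpha x\Psi(x)}\le9\sqrt{\alpha x\Psi(x)}.$$

This proves (16).

For (14), note that $\|\widehat L-L\|\le2\bar d$ always. With (3), this settles the case $\epsilon\sqrt t>1/80$. Otherwise, Lemma 1 and Markov's inequality give

$$\limsup_i\mathbb P(\Omega'^c)\le(KM)^{-2}+C\bar\omega^2\le C\tau^2,\qquad\limsup_i\mathbb E[x^21_\Omega]\le Cd^2\tau^2.$$

The complement of $\Omega'$ thus contributes at most $C\bar d^{\,2}\tau^2\le C\mathcal E(\bar d\tau)$. On $\Omega'$, we use (16) and the bound $\mathcal E(x)\le(1+x^2/(\bar d\tau)^2)\,\mathcal E(\bar d\tau)$, which follows from (3). This proves (14).

Bound (15) follows from $\Psi(y)\le y+d$ when $\tau\le1$, and from $\|\widehat L-L\|\le2\bar d$ otherwise. ∎

Theorem 1 involves neither $L^\dagger$ nor the ratio $K/M$. For a fixed graph and small $\mu$, the inequality $\Psi(x)\le Kx$ turns (14) into $O(\mu+\log M/M)$, which recovers the conclusion of [1]. If $k_H^2M$ is bounded, as it is for quadratic costs, (6) gives $O(\mu^2+\log M/M)$.

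When $M\gg K$ and the graph has very many weak edges, the estimator $L_0=(QY^\top YQ)^\dagger$ of [1] can have the smaller sampling error. A standard perturbation argument lets us keep the better of the two.

**Corollary 1 (Combined estimator).** *There is an absolute constant $C_0$ such that the following holds for $M\ge CK$. Let $L'=L_0$ if $\|L_0\|\le3\bar d$ and $\|L_0-\widehat L\|>2C_0\bar d\sqrt{K/M}$, and let $L'=\widehat L$ otherwise. Then*

$$\limsup_{i\to\infty}\mathbb E\|L'-L\|^2\le C\min\{\mathcal E(\bar d\tau),\,\bar d^{\,2}K/M\}+C\bar d^{\,2}K^2\bar\omega^2.$$

**Proof.** We work on $\mathbf 1^\perp$. By (F3), the singular values of $XL^{1/2}$ lie within $\sqrt{K/M}+z$ of 1, for a random $z\ge0$ with $\mathbb Ez^2\le4/M$. Let $\xi=z+K\omega$, and suppose first that $\xi\le c$.

Since $\|N\|^2\le K\omega/d$, the matrix $F=L^{1/2}Y^\top YL^{1/2}-I$ satisfies $\|F\|\le C(\sqrt{K/M}+z+\sqrt{K\omega})\le1/2$. Expanding $L_0=L^{1/2}(I+F)^{-1}L^{1/2}$ gives

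$$L-L_0=(LX^\top XL-L)+LX^\top NL+LN^\top XL+LN^\top NL-L^{1/2}F^2(I+F)^{-1}L^{1/2}.$$

The entries of $LX^\top N$ are at most $\omega$ in absolute value, so its norm is at most $K\omega$. Hence

$$\|L_0-L\|\le C_0\bar d\,(\sqrt{K/M}+\xi)\le\bar d,$$

which defines $C_0$ and shows that $\|L_0\|\le3\bar d$. In either case of the selection rule, the triangle inequality gives

$$\|L'-L\|\le\min\{\|\widehat L-L\|,\,3C_0\bar d\sqrt{K/M}\}+C\bar d\,\xi.$$

This also holds for $\xi>c$, because $\|L'-L\|\le3\bar d$ always. Square, take expectations on $\Omega$, and apply Lemma 1 and Theorem 1. The contributions of $z$ and $\Omega^c$ are $O(\bar d^{\,2}/M)$, and both entries of the minimum in the claim are at least $\bar d^{\,2}/M$. ∎

## 6. Examples and Lower Bounds

We first illustrate Theorem 1 as $\mu\to0$, with $\bar d$ of the order of $d$. In both examples $\Delta=K-1$ and $\lambda_2(L)\to0$ as $K$ grows.

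*Long-range ring.* Place the agents on a cycle and let $a_{k\ell}=\operatorname{dist}(k,\ell)^{-q}$ for a fixed $q>1$. By symmetry and (2), $t<2$. Also $\Psi(x)=O(x^{1-1/q})$ for $x\le1$. The squared spectral error is therefore $O\big((\log(KM)/M)^{1-1/q}\big)$.

*Grid with a hub.* Take a square two-dimensional torus on $n=K-1$ nodes, with unit weights and Laplacian $L_{\rm tor}$. Join every node to a hub with weight $1/n$. The graph is 5-degenerate, and the hub has tree degree $n^{-1}\operatorname{tr}(L_{\rm tor}+I/n)^{-1}=O(\log K)$. By (15), the spectral error is small once $M\gg\log^2K$.

We now show that the tree degree cannot be removed. Let $\mathcal C(\bar t)$ be the set of Laplacians of connected 5-degenerate graphs on $K$ nodes with $1\le d\le6$ and $t\le\bar t$.

**Theorem 2 (Lower bounds).** *Let $\bar t\ge C$ and $K\ge C(\bar t+M)^4$. Every estimator, even one that observes the tasks exactly, satisfies*

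$$\sup_{L\in\mathcal C(\bar t)}\mathbb E\|\widehat L-L\|_{\max}^2\ge c\min\Big\{1,\frac{\bar t\log K}M\Big\},\tag{17}$$

$$\sup_{L\in\mathcal C(\bar t)}\mathbb E\|\widehat L-L\|^2\ge c\min\Big\{1,\sqrt{\frac{\log K}M}+\frac{\bar t\log K}M\Big\}.\tag{18}$$

**Proof.** We apply Le Cam's method to two mixtures [18, Ch. 2]. In one, a hub is joined directly to random nodes. In the other, the same conductances pass through weakly attached leaves.

*Construction.* Let $n=\lfloor(K-1)/2\rfloor$. Take a unit-weight backbone on $K-n$ nodes, with at most four neighbors per node and $\lambda_2\ge c$. A cubic expander [19], with one pendant node if parity requires, will do. Its effective resistances are at most an absolute constant $R_0$.

Choose a hub $u$ in the backbone. Attach $n$ leaves $j$ to distinct backbone nodes $j'\ne u$, each with weight $h\in[4/\bar t,1]$. For a small absolute constant $c_1\le1/2$, put

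$$\phi=c_1\min\Big\{1,\sqrt{\frac{\log K}{hM}}\Big\},\qquad a=h\phi(1-\phi),\qquad m=\Big\lfloor\frac1{h\phi}\Big\rfloor.$$

Then $m\le(\bar t+M)/c_1$, so $6m^3\le K^{3/4}$. Form $m$ disjoint blocks of $n_0=\lfloor n/m\rfloor\ge K/(6m)$ leaves. In each block, independently, select a leaf $j$ uniformly at random and apply one of two modifications.

- *Type 0:* add weight $a$ between $u$ and $j'$.
- *Type 1:* reduce the weight between $j$ and $j'$ to $h(1-\phi)$, and join $j$ to $u$ with weight $h\phi$.

Let $P_0$ and $P_1$ be the laws of the tasks when all blocks use type 0 and type 1, respectively.

All these graphs lie in $\mathcal C(\bar t)$. Their largest weighted degree is between 1 and 6. Removing the leaves first and $u$ last shows that they are 5-degenerate. Nodes other than $u$ have at most six neighbors. Adding edges cannot increase resistances, so the resistance from $u$ to any node is at most $R_0+2/h$. Hence

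$$t_u\le4+mh\phi\,(R_0+2/h)\le4+R_0+\bar t/2\le\bar t.$$

*Indistinguishability.* We change the type of one block at a time. Condition on the selections in the other blocks, and let $P_*$ be the law with the current block unmodified.

The tasks sum to zero, so they are determined by their differences. These have density proportional to $\exp(-\frac12\sum_{k<\ell}a_{k\ell}\|w_k^o-w_\ell^o\|^2)$. For $j$ in the block, let $y_j=w_u^o-w_{j'}^o$ and $z_j=w_j^o-w_{j'}^o$. Under $P_*$, we have $y_j\sim\mathcal N(0,R_jI_M)$ with $R_j\le R_0$. The $z_j$ are i.i.d. $\mathcal N(0,I_M/h)$ and independent of all the $y_j$.

A type 0 modification at $j$ multiplies the density by

$$U_j=(1+aR_j)^{M/2}e^{-a\|y_j\|^2/2}.$$

For type 1, we use the identity

$$h(1-\phi)\|z_j\|^2+h\phi\|z_j-y_j\|^2=h\|z_j-\phi y_j\|^2+a\|y_j\|^2.$$

It shows that the density is multiplied by $U_jV_j$, where $V_j=\exp(h\phi z_j^\top y_j-h\phi^2\|y_j\|^2/2)$.

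Given the $y_j$, the $V_j$ are independent, with mean 1 and second moment $e^{h\phi^2\|y_j\|^2}$. The variables $U_j(V_j-1)$ are therefore orthogonal under $P_*$. Since $a\ge h\phi^2\ge a^2$,

$$\mathbb E_*U_j^2(V_j-1)^2\le\mathbb E_*U_j^2V_j^2=\left[\frac{(1+aR_j)^2}{1+2(a-h\phi^2)R_j}\right]^{M/2}\le e^{Mh\phi^2(R_0^2+2R_0)/2}\le K^{1/4}$$

for small $c_1$. Changing the type of this block thus moves the law in total variation by at most

$$\frac12\,\mathbb E_*\Big|\frac1{n_0}\sum_jU_j(V_j-1)\Big|\le\frac12\sqrt{K^{1/4}/n_0}.$$

Averaging over the other selections and summing over the blocks gives

$$\mathrm{TV}(P_0,P_1)\le\tfrac12\sqrt{6m^3K^{-3/4}}\le\tfrac12.$$

*Separation.* Suppose a functional of $L$ equals $f_0$ on all type 0 graphs and $f_1$ on all type 1 graphs. Any estimate of it has worst-case mean-square error at least $(f_1-f_0)^2(1-\mathrm{TV})/4$.

For the functional $L_{uu}$, the gap is $mh\phi^2\ge\phi/2$. Taking $h=4/\bar t$ proves (17), and hence the same bound in spectral norm.

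Next take $h=1$, and consider the Euclidean norm of row $u$ restricted to the leaf columns. This functional is 1-Lipschitz in spectral norm, and its squared gap is $m\phi^2\ge\phi/2$. This gives the remaining term of (18). ∎

Together, Theorems 1 and 2 give three sharp statements on $\mathcal C(\bar t)$, as $\mu\to0$ and in the stated range of $K$:

1. The minimax squared entrywise error is of order $\min\{1,\bar t\log K/M\}$.
2. Order $\bar t\log K$ features are necessary and sufficient for a small constant spectral error.
3. For bounded $\bar t$, the minimax squared spectral error is of order $\min\{1,\sqrt{\log K/M}\}$.

For $1\ll\bar t\ll M/\log K$, the spectral rates (15) and (18) do not match, and we leave the exact rate open.

The order $\mu^2$ is also the best possible from one snapshot when the noise covariance is unknown. Take $J_k(w)=\frac12\|w-w_k^o\|^2$ and $\zeta=\mu/(2-\mu)$. With $L=Q$ and i.i.d. gradient noise $\mathcal N(0,Q\otimes I_M)$, the steady-state iterates have law $\mathcal N(0,(1+\zeta)Q\otimes I_M)$. The same law arises from $L=Q/(1+\zeta)$ with exact gradients. These two Laplacians are at distance $\mu/2$.

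## 7. Conclusion

We showed that task relationships can be learned from stochastic gradient iterates when agents far outnumber features. The tree degree determines the minimax entrywise error, and on graphs of bounded degeneracy it determines how many features are needed for spectral accuracy. On such graphs, weak connectivity and large hubs are no obstacle as long as the tree degree stays small. As in [1], the estimation step is centralized. A decentralized version that needs no knowledge of the topology remains open.
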